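\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\minrk}{\mathrm{minrk}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\Fq}{{\mathbb F}_q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Characterizing the digraphs of min-rank $n-1$: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Byrne and Calderini showed in 2016 that, over a field of size $q>n$, a digraph of order $n$ has min-rank $n-1$ exactly when its minimum feedback vertex sets have size one. By a theorem of Ong from 2014, the same holds for every $q$. We give a short, self-contained proof of both results, together with the corresponding statements on the broadcast rate. One extremal choice produces three circuits with no common vertex, and a labelling of these circuits by three vectors produces a fitting matrix of rank at most $n-2$ over every field.
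\end{abstract}

\section{Introduction}

The index coding problem of Birk and Kol \cite{BK} concerns a sender who broadcasts to $n$ receivers, each of which wants one message and already holds some of the others. The messages held are recorded in a digraph $\cG$, and the shortest scalar linear code over $\Fq$ has length equal to the min-rank of $\cG$ \cite{BBJK}. This parameter is NP-hard to compute \cite{Peeters}, so it is natural to ask when it is close to its extreme values. Dau, Skachek and Chee \cite{DSC} determined the undirected graphs of min-rank $n-1$ and left the directed case open.

The answer depends only on $\tau(\cG)$, the least number of vertices that meet all circuits. Byrne and Calderini \cite[Section IV]{BC} proved for $q>n$ that the min-rank is $n-1$ if and only if $\tau(\cG)=1$, and likewise for the broadcast rate. They contract arcs repeatedly and then apply a bound that rests on maximum distance separable (MDS) codes. Earlier and independently, Ong \cite{Ong14,Ong16} had shown that $n-\tau(\cG)$ is the optimal length over every alphabet when $\tau(\cG)\le2$. This gives the characterization for all $q$. His proof uses a case analysis to find a subgraph of a prescribed shape. In both works the difficulty is to save two transmissions when $\tau(\cG)\ge2$, although $\cG$ need not have two disjoint circuits.

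In this paper we obtain that saving, for every $q$, from two short lemmas. The first says that if $\tau(\cG)\ge2$, then some three circuits have no common vertex. This statement is a theorem of Kosaraju \cite{Kosaraju}, and we prove it in full. The second lemma is the source of the simplification. It turns \emph{any} three such circuits into a code, however they overlap, so their union never has to be reduced or classified. The bounds of \cite{BC} for designs and for coded side information are independent of the characterization and are not treated here.

Section II fixes notation. Section III recalls the index coding problem and its two standard bounds. Section IV contains the two lemmas, the characterization, and a comparison with earlier proofs.

\section{Preliminaries}

Throughout, $q$ is an arbitrary prime power and $\cG=(\cV,\cE)$ is a digraph without loops on $\cV=\{1,\dots,n\}$. The row of a matrix $M$ indexed by $v$ is written $M_v$, the submatrix formed by a set $S$ of rows is $M_S$, and $\be_v$ is the $v$th unit row vector.

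Paths and circuits are directed and repeat no vertex. A path may consist of a single vertex. Two opposite arcs form a circuit, so an edge of an undirected graph counts as a circuit. The \emph{successor} of $v$ on a circuit is the vertex that follows $v$ on it.

\begin{definition}
A \emph{feedback vertex set} of $\cG$ is a set of vertices that meets every circuit. The least size of such a set is $\tau(\cG)$.
\end{definition}

\begin{definition}
An $n\times n$ matrix $M=(m_{v,w})$ \emph{fits} $\cG$ if its diagonal entries are $1$ and $m_{v,w}=0$ whenever $v\ne w$ and $(v,w)\notin\cE$. The \emph{min-rank} $\minrk_q(\cG)$ is the least rank of a matrix over $\Fq$ that fits $\cG$.
\end{definition}

\section{Index codes and the broadcast rate}

Let $A$ be a finite alphabet with $|A|\ge2$. The sender holds $x\in A^n$. Receiver $v$ wants $x_v$, and knows $x_w$ for each arc $(v,w)$.

\begin{definition}
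An \emph{index code} for $\cG$ is a map $E$ from $A^n$ to a finite set $B$ such that, for each $v$, the symbol $x_v$ is determined by $E(x)$ and the symbols known to $v$. Its \emph{rate} is $\log|B|/\log|A|$. The \emph{broadcast rate} $\beta(\cG)$ is the infimum of the rates of all index codes for $\cG$, over all alphabets.
\end{definition}

The next bounds go back to \cite{BBJK}. The usual proof is included for completeness.

\begin{proposition}\label{prop:bounds}
For every $q$,
$$
n-\tau(\cG)\le\beta(\cG)\le\minrk_q(\cG).
$$
\end{proposition}

\begin{proof}
Let $E$ be an index code, and suppose that $E(x)=E(x')$ with $x\ne x'$. Each vertex at which $x$ and $x'$ differ has an arc to another such vertex, or its receiver could not decode. So $x$ and $x'$ differ along a whole circuit. Hence $E$ is injective on the words with prescribed values on a minimum feedback vertex set, and $|B|\ge|A|^{n-\tau(\cG)}$.

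If $M$ fits $\cG$ over $\Fq$, then $\rk(M)$ symbols suffice to convey $Mx$. Receiver $v$ finds $x_v$ by subtracting known terms from $M_vx$.
\end{proof}

\section{On digraphs of min-rank $n-1$}

We first find three circuits and then build a matrix from them. The following statement is due to Kosaraju \cite{Kosaraju}.

\begin{lemma}\label{lm:three}
If $\tau(\cG)\ge2$, then $\cG$ has three circuits, not necessarily distinct, such that no vertex lies on all three.
\end{lemma}

\begin{proof}
Choose a path $P=(p_1,\dots,p_k)$, with $k\ge1$ as small as possible, for which there are circuits $C$ and $D$ that both contain $P$ and share no other vertex. We allow $C=D$, so such a path exists: take any circuit and omit one arc. Since $\tau(\cG)\ge2$, some circuit $Z$ avoids $p_1$. We claim that $Z$ avoids all of $P$, so that $C,D,Z$ are as required.

Otherwise, let $p_i$ be the first vertex of $P$ that lies on $Z$, so $i>1$. Leave $p_i$ backwards along $Z$ and stop at the first vertex $y$ of $C\cup D$. (This may be $p_i$ itself, after a full turn.) By symmetry we may assume that $y$ is on $C$. Continue the numbering of $P$ around $C$, so that $C=(p_1,\dots,p_m)$ and $y=p_j$. Then $j\ge i$, because $Z$ avoids $p_1,\dots,p_{i-1}$.

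Now follow $C$ from $p_i$ to $p_j$, and return to $p_i$ along $Z$. The return has no inner vertex in $C\cup D$. So we obtain a circuit that meets $D$ exactly in the path $(p_i,\dots,p_{\min\{j,k\}})$. This path is shorter than $P$, a contradiction.
\end{proof}

\begin{lemma}\label{lm:matrix}
If $C_1,C_2,C_3$ are circuits of $\cG$ and no vertex lies on all three, then $\minrk_q(\cG)\le n-2$ for every $q$.
\end{lemma}

\begin{proof}
The vectors
$$
\ba_1=(1,0),\quad \ba_2=(0,1),\quad \ba_3=(-1,-1)
$$
sum to zero, and any two of them are linearly independent. Label the vertices as follows.
\begin{itemize}
\item A vertex on none of the three circuits gets the label $0$.
\item A vertex on two of them gets $\ba_k$, where $C_k$ is the circuit that misses it.
\item A vertex on $C_i$ alone copies the label of the next vertex along $C_i$ that lies on two of the circuits. If there is no such vertex, all of $C_i$ gets one label $\ba_j$ with $j\ne i$.
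\end{itemize}
By construction,
\begin{equation}\label{eq:miss}
\text{every vertex of $C_i$ has a label $\ba_j$ with $j\ne i$.}
\end{equation}
Thus some $\ba_j$ occurs on $C_1$, and a different one occurs on $C_j$. So the $n\times2$ matrix $U$ whose rows are the labels has rank $2$.

We now define the rows of a matrix $M$. If $v$ has label $0$, put $M_v=\be_v$. If $v$ has the same label as its successor $w$ on one of the three circuits, choose such a $w$ and put
$$
M_v=\be_v-\be_w.
$$
Any remaining vertex $v$ lies on two circuits $C_i$ and $C_j$, and neither of its successors has its label $\ba_k$. By \eqref{eq:miss}, its successor $w$ on $C_i$ has label $\ba_j$, and its successor $w'$ on $C_j$ has label $\ba_i$. Put
$$
M_v=\be_v+\be_w+\be_{w'}.
$$
Then $M$ fits $\cG$ and $MU=0$, so $\rk(M)\le n-2$.
\end{proof}

\begin{example}
Let $n=5$, with arcs from $v$ to $v+1$ and $v+2$ modulo $5$. No two circuits are disjoint, and no vertex has out-degree one, so neither circuit packing nor the contraction of \cite{BC} saves two transmissions. Take
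$$
C_1=(1,3,5),\quad C_2=(2,4,5),\quad C_3=(1,2,4).
$$
The vertices $1,\dots,5$ get the labels $\ba_2,\ba_1,\ba_3,\ba_1,\ba_3$, and
$$
M=\left[\begin{array}{rrrrr}
1&1&1&0&0\\
0&1&0&-1&0\\
0&0&1&0&-1\\
1&0&0&1&1\\
1&1&0&0&1
\end{array}\right].
$$
Here $M_5=M_1-M_3$ and $M_4=M_5-M_2$. Over any field it is therefore enough to send $x_1+x_2+x_3$, $x_2-x_4$ and $x_3-x_5$.
\end{example}

The main theorem follows at once. Part (1) is due to Ong \cite{Ong14}. Part (2) is the characterization of Byrne and Calderini \cite{BC}, without the hypothesis $q>n$.

\begin{theorem}\label{th:main}
Let $\cG$ be a digraph of order $n$ and let $q$ be any prime power.
\begin{itemize}
\item[(1)] If $\tau(\cG)\le2$, then $\minrk_q(\cG)=\beta(\cG)=n-\tau(\cG)$.
\item[(2)] The conditions $\minrk_q(\cG)=n-1$, $\beta(\cG)=n-1$ and $\tau(\cG)=1$ are equivalent.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\tau=\tau(\cG)$. Both parts follow from
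\begin{equation}\label{eq:chain}
n-\tau\le\beta(\cG)\le\minrk_q(\cG)\le n-\min\{\tau,2\}.
\end{equation}
By Proposition \ref{prop:bounds}, only the last inequality needs proof. It is trivial for $\tau=0$. For $\tau=1$, take a circuit $C$. Put $M_v=\be_v-\be_w$ if $v$ has successor $w$ on $C$, and $M_v=\be_v$ if $v$ is not on $C$. Then $M$ fits $\cG$, and $MU=0$ for the indicator column $U$ of $C$. For $\tau\ge2$, apply Lemmas \ref{lm:three} and \ref{lm:matrix}.
\end{proof}

In \cite{BC} the infimum defining the broadcast rate is restricted to vector spaces over fields of a fixed characteristic $p$. That quantity lies between $\beta(\cG)$ and $\minrk_p(\cG)$, so by \eqref{eq:chain} the theorem holds for it too.

We also recover the algorithmic consequence in \cite{BC}, now for all $q$, and Ong's statement for arbitrary alphabets.

\begin{corollary}
For every $q$, one can decide in time $\mathcal O(n^3)$ whether $\minrk_q(\cG)=n-1$.
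\end{corollary}

\begin{proof}
Use depth-first search to test whether $\cG$ has a circuit and whether one of the $n$ digraphs $\cG-v$ has none.
\end{proof}

\begin{corollary}
If $\tau(\cG)\le2$, then for every $m\ge2$ there is a scalar linear index code over $\mathbb Z/m\mathbb Z$ of the optimal length $n-\tau(\cG)$.
\end{corollary}

\begin{proof}
If $\tau(\cG)=0$, send $x$. Otherwise, the matrices $M$ and $U$ constructed above satisfy $MU=0$ over $\mathbb Z$. Moreover $\det U_S=\pm1$ for some set $S$ of $\tau(\cG)$ vertices. The word $y=x-U(U_S)^{-1}x_S$ vanishes on $S$, so it can be sent in $n-\tau(\cG)$ symbols. Receiver $v$ computes $M_vy=M_vx$ and obtains $x_v$. Optimality follows from Proposition \ref{prop:bounds}.
\end{proof}

\begin{remark}
The proof in \cite{BC} passes to a subgraph with $\tau=2$ and separates cases by the circuit packing number. It then shows that contracting a suitable arc lowers the min-rank by one, follows both circuit parameters through repeated contractions, and ends with the partition multicast bound. The last step uses MDS codes and is the reason for the condition $q>n$. The proof in \cite{Ong14,Ong16} shows that a digraph with $\tau=2$ and no two disjoint circuits contains a particular configuration of nine paths. In \cite{Ong14} this takes three cases, according to how paths leave and re-enter a central circuit, and one of them needs a further iterative reduction. A code is then verified on the configuration. Lemmas \ref{lm:three} and \ref{lm:matrix} replace all of these steps, and their proofs use only the definitions.
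\end{remark}

\begin{remark}
No novelty is claimed for Lemma \ref{lm:three}, and we have not been able to compare its proof with the one in \cite{Kosaraju}. Three circuits with no common vertex also appear in \cite[Proposition 2]{Ong14}, as the starting point of the case analysis. The brief justification in the arXiv version of that paper chooses the first circuit arbitrarily, and so cannot replace the proof above. Indeed, in the complete digraph on three vertices, a circuit of length three has a vertex in common with any two other circuits. The proposition itself is true, by Lemma \ref{lm:three}.
\end{remark}

\begin{remark}
Lemma \ref{lm:matrix} draws on some familiar ideas. Working with the kernel of a fitting matrix is the linear case of the guessing game approach of Riis \cite{Riis}; see also \cite{GRF}. Two-dimensional coding vectors that stay constant along forwarding paths are standard in network coding \cite{FS,SCFY}. Transmissions that combine a vertex with its successors are used by Ong \cite{Ong14}. The step that we have not seen elsewhere is to label a vertex by the circuit that misses it. This gives \eqref{eq:miss} and removes the need for any structural analysis of the three circuits.
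\end{remark}

\end{document}
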